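# Irrelevant Variables in Optimal Neural Networks: a Random Coefficient Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which distributions of the explanatory variables the best neural network of a given width gains nothing from irrelevant variables, whatever the regression function. The oracle property of the drop-out-one loss rests on an assumption of this kind. We answer the question for regular distributions on a bounded box in which at least one pair of variables is conditionally independent given the rest. The property holds at one width if and only if it holds at all widths, and if and only if each variable follows a linear random coefficient model given any set of the others. We also prove that such a distribution must split into independent blocks with complete dependence graphs. Consequently, for every connected graphical design in this class that is not complete, and for every width, there is a polynomial regression function for which an irrelevant variable strictly lowers the optimal risk. The drop-out-one loss of that variable then stays bounded away from zero.

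## 1. Introduction

Many variable selection methods fit a neural network and keep the inputs that it uses (Feng & Simon, 2017; Ye & Sun, 2018; Dinh & Ho, 2020). The drop-out-one loss of (Ye & Sun, 2018) measures this use directly, as the increase in validation loss when the weights of one input are set to zero. Their theory allows a general bounded regression function and a fixed width, so the network is usually misspecified. Their Assumption 4 connects the two by requiring the optimal network to use exactly the relevant variables.

A misspecified network, however, may profit from an irrelevant variable. If $X_3$ is close to $X_1X_2$, it supplies an interaction that a few hidden units cannot build. For independent or jointly Gaussian variables, a conditioning argument rules this out. In regression with a convex loss, the Li–Duan theory needs only linear conditional means (Li & Duan, 1989). It is natural to ask what the corresponding condition is for a neural network.

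We show that it is a linear model with random coefficients. Sufficiency is short. The main work lies in two results in the other direction. First, we turn a violation of the condition on any hyperplane into a regression function for which the irrelevant variable lowers the *global* optimum, at any prescribed width and with no bound on the weights. Second, we show that on a bounded box the condition is incompatible with a dependent Markov chain of three variables. Together, these results exclude every autoregressive, tree or lattice design with a connected graph and a regular density on a box, including those with linear conditional means.

## 2. Problem Formulation

Let $y=f^*(X)+\varepsilon$, where $X\in\mathbb R^p$ and $\varepsilon$ is centered, sub-Gaussian and independent of $X$. We call the law of $X$ the design. The function $f^*$ depends only on $X_S$ for some $S\subset[p]=\{1,\dots,p\}$, and the variables outside $S$ are called irrelevant. We write $X_{-j}$ for all variables except $X_j$. The norm and inner product of $L^2(X)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

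For $J\subset[p]$ and $m\ge1$, define

$$
\mathcal N_m(J)=\Big\{b+\sum_{k=1}^m\beta_k\tanh \ell_k(x_J):\ b,\beta_k\in\mathbb R,\ \ell_k\text{ affine}\Big\},\qquad
R_m(f,J)=\inf_{g\in\mathcal N_m(J)}\|f-g\|^2 .
$$

We call the design **$m$-safe** if

$$
R_m(f,S)=R_m(f,[p])\qquad\text{for all } S\subset[p]\text{ and all } f\in L^2(X_S).
$$

Under such a design, discarding the irrelevant variables never costs prediction accuracy. Our aim is to identify the $m$-safe designs.

The *graph* of $X$ joins $i$ and $j$ unless $X_i$ and $X_j$ are conditionally independent given all the other variables.

## 3. The Proposed Criterion

### 3.1. Random Coefficient Designs

Let $U$ be a random vector and $V$ a real random variable. We say that $V$ is **randomly affine in $U$ on a set $H$** if there is a random affine function $a(u)=a_0+a_1^Tu$ such that

$$
a(u)\sim\operatorname{Law}(V\mid U=u)\qquad\text{for every }u\in H .
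$$

The joint law of $(a_0,a_1)$ is arbitrary, but it may not depend on $u$. When $H$ is omitted, the identity is required for almost every value of $U$.

We call $X$ a **random coefficient design** if $X_j$ is randomly affine in $X_S$ for all $S$ and all $j\notin S$. Each of these conditional models is a random coefficient regression in the sense of (Hildreth & Houck, 1968; Beran & Hall, 1992).

### 3.2. Probing the Design with a Steep Unit

The proof of necessity is based on the following idea. Take a regression function with a jump on a hyperplane $\{t=0\}$, and perturb it in a layer of thickness $\delta$ around the jump. A network that sees an irrelevant variable $V$ can move its jump to $t=\delta V$. Inside the layer, its conditional mean then traces the conditional distribution function of $V$. A network that does not see $V$ can only shift, tilt or soften its jump. If mixtures of these operations cannot reproduce that distribution function, a separating functional gives a perturbation that rewards the use of $V$. Adding $m-1$ further jumps keeps the other hidden units occupied.

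## 4. Theory

The proofs are collected in the supplementary material. We use one regularity condition.

**Assumption A:** $p\ge3$, and $X$ has a density that is bounded, continuous and positive on a bounded open box, and zero outside it.

**Remark:** These properties of the density pass to marginal and conditional distributions. We always use the continuous versions of conditional laws. Lines and hyperplanes are understood to be intersected with the open box.

### 4.1. Result for general designs

**Theorem 1:** A random coefficient design is $m$-safe for every $m$. Suppose in addition that $X$ has a density, that $f\in L^2(X_S)$, and that only finitely many functions attain $R_m(f,[p])$. Then each of these functions depends only on $x_S$.

Theorem 1 does not need Assumption A. The next theorem is its converse, up to one dimension.

**Theorem 2:** Suppose Assumption A holds, $|S|\ge2$ and $j\notin S$. Suppose that on some hyperplane $X_j$ is not randomly affine in $X_S$. Let

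$$
\mathcal O_m=\{f\in L^2(X_S):\ R_m(f,S\cup\{j\})<R_m(f,S)\}.
$$

1. For every $m\geq 1$, the set $\mathcal O_m$ is open and contains a polynomial that depends on every variable in $S$.
2. The functions that belong to infinitely many $\mathcal O_m$ form a dense $G_\delta$ subset of $L^2(X_S)$.

By part 2, for a generic regression function there is no width beyond which the irrelevant variable stops being useful.

### 4.2. Result for graphical designs

**Theorem 3:** (Rigidity) Suppose Assumption A holds and each $X_j$ is randomly affine in $X_{-j}$ on every line. Then the graph of $X$ is a disjoint union of complete graphs, and the corresponding blocks of variables are mutually independent.

As soon as one edge is missing, Theorem 3 closes the gap between Theorems 1 and 2.

**Theorem 4:** (Characterization) Suppose Assumption A holds and the graph of $X$ is not complete. The following are equivalent.

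- (a) The design is $m$-safe for some $m\ge1$.
- (b) The design is $m$-safe for all $m\ge1$.
- (c) The design is a random coefficient design.

When they hold, $X$ consists of independent blocks with complete graphs.

**Corollary 5:** Suppose Assumption A holds. Let $J\subset[p]$ be such that the graph of the marginal $X_J$ is not a disjoint union of complete graphs. Then for some $j\in J$, both conclusions of Theorem 2 hold with $S=J\setminus\{j\}$.

The corollary applies with $J=[p]$ to every connected graph that is not complete. It also applies with $J=C\cup\{i,k\}$ whenever $X_i$ and $X_k$ are dependent but conditionally independent given $X_C$.

### 4.3. Result for the drop-out-one loss

Following (Ye & Sun, 2018), write a network as $f_\eta$ with $\eta=(w,\theta)$. Here $w$ is the input weight matrix and $\theta$ contains the other parameters. Let $\Theta=\{\eta:\|\theta\|_2^2\le K\}$, and let $Eq_0$ be the set of minimizers of $\|f^*-f_\eta\|^2$ over $\Theta$.

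The estimator $\hat\eta$ minimizes over $\Theta$ the mean squared error on $n$ training samples plus $\lambda_1\operatorname{pen}(w)$, where $\operatorname{pen}$ is the sparse group lasso norm. The parameter $\eta^{-G}$ is obtained by setting the rows of $w$ indexed by $G$ to zero. The drop-out-one loss $\Delta_{\tilde n}\mathcal L(\hat\eta^{-G},\hat\eta)$ of the group $G$ is the resulting increase in mean squared error on $\tilde n$ validation samples.

**Corollary 6:** In the setting of Theorem 2 or Corollary 5, let $f^*\in\mathcal O_m$ be a polynomial, and put $\gamma=R_m(f^*,S)-R_m(f^*,[p])>0$. Fix $p$, and let $n,\tilde n\to\infty$ and $\lambda_1\downarrow0$. For every sufficiently large $K$:

1. Every element of $Eq_0$ has a nonzero weight on an irrelevant variable.
2. $P\big(\Delta_{\tilde n}\mathcal L(\hat\eta^{-S^c},\hat\eta)\ge\gamma/2\big)\to1$.
3. If $Eq_0\ne\emptyset$ and $\sqrt n\lambda_1\to\infty$, there is $c>0$ such that $P\big(\max_{j\notin S}\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)\ge c\big)\to1$.

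When $J=[p]$ in Corollary 5, the group $S^c$ in part 2 is a single variable. The tuning in (Ye & Sun, 2018) has $\lambda_1\asymp n^{-1/2}\log^{3/2}n$ for fixed $p$, so it meets the conditions on $\lambda_1$.

Thus their Assumption 4 fails for these regression functions, and so does their bound $O_p(\log^3n\log p/n)$ for irrelevant variables. Any threshold tending to zero retains an irrelevant variable in the first iteration. A larger threshold tuned to $f^*$ might still recover $S$, but every network refitted on $S$ then has risk at least $\gamma$ above the optimum.

## 5. Examples

### 5.1. Safe designs

**Case 1: dependent blocks.** Let $(U,V)$ have density $6\min(u,v,1-u,1-v)$ on $(0,1)^2$, a bivariate beta law of (Olkin & Trikalinos, 2015). Given $U=u$, the variable $V$ is distributed as $u\xi_1+(1-u)\xi_2$ with $\xi_1,\xi_2$ independent and uniform. The same holds with $U$ and $V$ exchanged. Independent copies of this pair therefore form a safe design that satisfies Assumption A. The slope here is random, since the conditional variance is not constant.

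**Case 2: outside Assumption A.** Every Gaussian vector is a random coefficient design. So is a vector of uniform order statistics: each is a beta-distributed convex combination of its nearest conditioning neighbors, with $0$ and $1$ as endpoints. Both families contain dependent Markov chains. Hence Theorem 3 needs both the boundedness and the product shape of the support.

### 5.2. Unsafe designs

**Case 3: Markov chains.** Let $X$ be a Markov chain that satisfies Assumption A and whose consecutive variables are dependent. Apply Corollary 5 to three consecutive variables. For every width, some polynomial in two of them is fitted strictly better with the help of the third. This covers the $q$-Gaussian chain with $q=0$, whose regressions are linear (Bryc, 2001).

**Case 4: truncated Gaussians.** The equicorrelated Gaussian design simulated in (Ye & Sun, 2018) is safe, but it is unbounded, whereas their theory assumes bounded variables. Condition it on any bounded box. Then $E(X_j\mid X_{-j})$ is a bounded, strictly increasing, analytic function on $\mathbb R$ evaluated at a nonconstant linear form. Such a function is not affine on any interval. By Theorem 2, the truncated design is unsafe at every width.

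## 6. Related Work

The closest work is (Feng & Simon, 2017; Ye & Sun, 2018; Dinh & Ho, 2020). We compare our results with theirs and with neighboring literature.

**Support of the optimal network:** (Feng & Simon, 2017) defines the relevant variables as those used by the optimal network. (Ye & Sun, 2018) defines them through $f^*$ and assumes that the two sets agree. (Dinh & Ho, 2020) proves selection consistency for positive continuous densities on bounded domains when $f^*$ is itself a network in the model. Corollary 5 shows that for misspecified networks such regularity of the design is not enough.

**Conditions on the design:** (Li & Duan, 1989) uses linear conditional means and Jensen's inequality to obtain consistency under a misspecified link and a convex loss. (Mousavi-Hosseini et al., 2023) shows that, for Gaussian inputs, training with weight decay drives the first layer to the relevant subspace. These are sufficient conditions. We know of no earlier necessary and sufficient condition for networks of fixed width.

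**Population geometry of networks:** (Chatterjee & Sudijono, 2025) uses steep units to show that a network always explains part of a nontrivial signal. (Ribot et al., 2026) asks whether minimizers lie in submodels with fewer hidden units. Our submodels have fewer inputs, and the answer depends on the design.

**Other related literature:** Replacing a variable by a draw from its conditional law, as in our proof of Theorem 1, is the idea behind conditional randomization (Candès et al., 2018). Comparing leading coefficients of polynomial conditional moments is a standard device (Bryc, 2001; Diaconis et al., 2008). Lemma 1 is a multivariate form of the exponent-free inequalities for exponential sums (Borwein & Erdélyi, 1996), and we include a short proof. Part 3 of Corollary 6 uses an observation from (Dinh & Ho, 2020), that a slowly vanishing penalty selects among the risk minimizers.

## 7. Conclusion

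For regular bounded designs with at least one missing edge, we have determined when irrelevant variables are useless to a neural network. The answer does not depend on the width, and it excludes all connected graphs in this class. For those designs, Assumption 4 of (Ye & Sun, 2018) is a real restriction on the unknown regression function.

Two questions remain open. For complete graphs, we prove that the random coefficient condition is sufficient and that its restriction to hyperplanes is necessary, but we do not determine the exact condition. Theorem 4 does apply once one independent variable is added to the design. Also, our separation argument gives no numerical lower bound on the gap $\gamma$, so it does not indicate at what sample size the effect becomes visible.

## Supplementary Material

### A. Proof of Theorem 1

Let $f\in L^2(X_S)$, $S\subset J$ and $j\notin J$. Let $a$ be a random affine function that represents $X_j$ given $X_J$, taken independent of $X$. Then $(X_J,a(X_J))$ has the law of $(X_J,X_j)$.

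For $g\in\mathcal N_m(J\cup\{j\})$, the function $g_a(x_J)=g(x_J,a(x_J))$ belongs to $\mathcal N_m(J)$ for every value of $a$. Therefore

$$
\|f-g\|^2=E_a\|f-g_a\|^2\ge R_m(f,J). \tag{1}
$$

So $R_m(f,J\cup\{j\})=R_m(f,J)$. Adding one variable at a time proves safety.

Now let $g$ attain $R_m(f,[p])$, let $j\notin S$, and take $J=[p]\setminus\{j\}$. By (1), $g_a$ is almost surely optimal. It is thus one of finitely many networks $h_1,\dots,h_r$ that do not depend on $x_j$. Hence $g(X)\in\{h_1(X),\dots,h_r(X)\}$ almost surely. Some analytic function $g-h_i$ then vanishes on a set of positive Lebesgue measure, so $g=h_i$. ∎

### B. Proof of Theorem 2

Write $U=X_S\in\mathbb R^s$ and $V=X_j$, and choose $M$ with $|V|<M$. After an affine change of coordinates, $u=(t,z)\in\mathbb R\times\mathbb R^{s-1}$ and the given hyperplane is $H_1=\{t=0\}$. The density $q$ of $U$ is bounded, continuous and positive on a bounded open convex set $\Omega$. Put $\Omega_0=\{z:(0,z)\in\Omega\}$.

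We consider step networks

$$
g_0=b+\sum_{k=1}^m\beta_k\operatorname{sign}\ell_k,\qquad \ell_1(u)=t,\quad\beta_k\ne0, \tag{2}
$$

whose hyperplanes $H_k=\{\ell_k=0\}$ are distinct and meet $\Omega$. The main step is to show that every such $g_0$ lies in the closure of $\mathcal O_m$. Since $\mathcal O_m$ is invariant under multiplication by nonzero scalars, we may take $\beta_1=1$.

**Lemma 1:** Let $B\subset\mathbb R^s$ be a ball and $B'$ the concentric ball of half the radius. Every real exponential sum $E(u)=\sum_{i=1}^Nc_ie^{\mu_i^Tu}$ satisfies $\|E\|_{C^1(B')}\le C\|E\|_{L^1(B)}$, where $C$ depends only on $N$ and $B$.

*Proof.* Let $r$ be the radius of $B$. Let $\kappa$ be a smooth even probability density supported in the ball of radius $r/(2N)$ about $0$. Convolution with $\kappa$ multiplies $e^{\mu_i^Tu}$ by $\kappa_i=\int\kappa(v)e^{-\mu_i^Tv}dv$, and $\kappa_i\ge1$ by Jensen's inequality. Hence $\prod_i(I-\kappa_i^{-1}\kappa*)E=0$. Expanding the product gives

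$$
E=\sum_{l=1}^Nd_l\,\kappa^{*l}*E,\qquad |d_l|\le\binom Nl .
$$

The kernels $\kappa^{*l}$ are fixed smooth functions supported in the ball of radius $r/2$. The bound follows. ∎

The next lemma describes all networks close to $g_0$, including those with diverging weights.

**Lemma 2:** Suppose $h_n\in\mathcal N_m(S)$ and $\|h_n-g_0\|\to0$. Along a subsequence,

$$
h_n(t,z)=c_n\tanh\big(\rho_n(t-a_n(z))\big)+r_n(t,z),
$$

where $c_n\to1$, $\rho_n>0$, $a_n$ is affine, and $r_n\to g_0-\operatorname{sign}t$ uniformly on compact subsets of $\Omega\setminus\bigcup_{k\ge2}H_k$.

*Proof.* Let $\ell_{n1},\dots,\ell_{nm}$ be the affine functions in $h_n$, and let $|\ell|$ be the norm of the coefficient vector of $\ell$. Pass to a subsequence along which each $k$ falls in one of two cases.

- The functions $\ell_{nk}$ converge. Put $Z_k=\emptyset$.
- $|\ell_{nk}|\to\infty$ and $\ell_{nk}/|\ell_{nk}|\to\ell_k^*\neq 0$. Put $Z_k=\{\ell_k^*=0\}$, which is a hyperplane or empty.

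*Claim.* Let $I\subset[m]$, and let $B$ be a closed ball that misses $Z_k$ for all $k\in I$. Let $v_n$ be any linear combination of $1$ and the functions $\tanh\ell_{nk}$, $k\in I$. If $v_n$ is bounded in $L^1(B)$, then it is bounded in $C^1(B')$.

To prove the claim, put $e_{nk}=\exp(-2\epsilon_k\ell_{nk})$. Here $\epsilon_k=1$ in the first case, and $\epsilon_k$ is the sign of $\ell_k^*$ on $B$ in the second. The functions $e_{nk}$ are bounded in $C^1(B)$. In the second case this holds because $\epsilon_k\ell_{nk}\ge c|\ell_{nk}|$ on $B$ for some $c>0$ and all large $n$. Thus $D_n=\prod_{k\in I}(1+e_{nk})$ is at least $1$ and is bounded in $C^1(B)$. Since

$$
\tanh\ell_{nk}=\epsilon_k\Big(\frac2{1+e_{nk}}-1\Big),
$$

the product $D_nv_n$ is an exponential sum with at most $2^m$ terms. Apply Lemma 1 to it and divide by $D_n$. This proves the claim.

By the Arzelà–Ascoli theorem, if such a sequence $v_n$ converges in $L^1(B)$, then it converges uniformly on $B'$ to a continuous function.

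Since $q$ is locally bounded below, $h_n\to g_0$ in $L^1_{\rm loc}(\Omega)$. Suppose some $H_i$ is not among the $Z_k$. Choose a ball in $\Omega$ centered on $H_i$ that misses every $Z_k$ and every other $H_l$. By the claim, $g_0$ agrees almost everywhere near the center with a continuous function. This is impossible because $\beta_i\ne0$. There are $m$ distinct hyperplanes and $m$ units, so after relabeling $Z_k=H_k$ for all $k$.

As $\tanh$ is odd, we may assume that $\ell_1^*$ is a positive multiple of $t$. For large $n$ we then have $\ell_{n1}=\rho_n(t-a_n(z))$ with $\rho_n>0$, and $\tanh\ell_{n1}\to\operatorname{sign}t$ almost everywhere. Let $c_n$ be the output weight of this unit, and put $r_n=h_n-c_n\tanh\ell_{n1}$.

Take a ball $B\subset\Omega$ centered on $H_1$ that misses the other $H_k$, and use the claim with $I=\{2,\dots,m\}$. If $|c_n|\to\infty$ along a subsequence, then $r_n/c_n\to-\operatorname{sign}t$ in $L^1(B)$, which is impossible. If $c_n\to c$ along a subsequence, then $r_n\to g_0-c\operatorname{sign}t$ in $L^1(B)$, and continuity forces $c=1$.

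Hence $c_n\to1$ and $r_n\to g_0-\operatorname{sign}t$ in $L^1_{\rm loc}(\Omega)$. By the claim, this convergence is locally uniform off $\bigcup_{k\ge2}H_k$. ∎

For $(\tau,z)\in\mathbb R\times\Omega_0$ and affine $a$, define

$$
F(\tau,z)=E[\operatorname{sign}(\tau-V)\mid U=(0,z)],\qquad \sigma_a(\tau,z)=\operatorname{sign}(\tau-a(z)).
$$

Let $\Omega_0'=\{z\in\Omega_0:(0,z)\notin\bigcup_{k\ge2}H_k\}$. This is an open subset of $\Omega_0$ of full measure. Integrals below are with respect to $d\tau\,dz$.

**Lemma 3:** There is a continuous function $\varphi$ with compact support in $\mathbb R\times\Omega_0'$ such that

$$
\Gamma:=\int\varphi F-\sup_a\int\varphi\,\sigma_a>0 .
$$

*Proof.* We first show that $F$ is not in the weak* closed convex hull of the functions $\sigma_a$ in $L^\infty(\mathbb R\times\Omega_0)$. Suppose it is. The unit ball is weak* metrizable, so there are random affine functions $a_n$ with $E\sigma_{a_n}\to F$.

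We have $F=\operatorname{sign}\tau$ for $|\tau|>M$. Testing against the indicators of $\{M<\pm\tau<M+1\}$ gives

$$
E\operatorname{Leb}\{z\in\Omega_0:|a_n(z)|>M+1\}\to0 .
$$

The affine functions with $|a|\le M+1$ on at least half of $\Omega_0$ form a bounded set. So the $a_n$ are tight, and a subsequence converges in law to some $a$.

The map $a\mapsto\sigma_a$ is weak* continuous by dominated convergence. Hence $F=E\sigma_a$ almost everywhere, which means that $a(z)\sim\operatorname{Law}(V\mid U=(0,z))$ for almost every $z$. Both laws are weakly continuous in $z$, so they agree for all $z\in\Omega_0$. This contradicts the hypothesis on $H_1$.

The Hahn–Banach theorem now gives $\varphi\in L^1$ with $\Gamma>0$. Since $F$ and all $\sigma_a$ are bounded by $1$, the inequality survives a small $L^1$ perturbation of $\varphi$. So $\varphi$ can be taken continuous with the stated support. ∎

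**Lemma 4:** $g_0$ lies in the closure of $\mathcal O_m$.

*Proof.* Let $g_\delta(u,v)$ be $g_0$ with $\operatorname{sign}t$ replaced by $\operatorname{sign}(t-\delta v)$. It is an $L^2$ limit of elements of $\mathcal N_m(S\cup\{j\})$. It differs from $g_0$ only where $|t|\le\delta M$. As $q$ and $\Omega$ are bounded,

$$
\|g_\delta-g_0\|^2\le C_0\delta
$$

for a constant $C_0$. Take $\varphi$ from Lemma 3 and multiply it by a positive constant so that $2\Gamma>C_0$.

For small $\delta$, the points $(\delta\tau,z)$ with $(\tau,z)\in\operatorname{supp}\varphi$ lie in a fixed compact subset of $\Omega\setminus\bigcup_{k\ge2}H_k$. Define

$$
\varphi_\delta(t,z)=\frac{\varphi(t/\delta,z)}{q(t,z)},\qquad f_\delta=g_0+\varphi_\delta ,
$$

with $\varphi$ extended by zero. Then $\|\varphi_\delta\|^2=O(\delta)$, so it suffices to show that $f_\delta\in\mathcal O_m$ for all small $\delta$. Put

$$
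Q_\delta(g)=\frac{\|f_\delta-g\|^2-\|\varphi_\delta\|^2}{\delta}=\frac{\|g-g_0\|^2-2\langle\varphi_\delta,g-g_0\rangle}{\delta}.
$$

The substitution $t=\delta\tau$ and the continuity of the conditional law of $V$ give

$$
\frac{\langle\varphi_\delta,g_\delta-g_0\rangle}\delta=\int\varphi\,\big(E[\operatorname{sign}(\tau-V)\mid U=(\delta\tau,z)]-\operatorname{sign}\tau\big)\longrightarrow\int\varphi\,(F-\operatorname{sign}\tau).
$$

Hence

$$
\limsup_{\delta\to0}Q_\delta(g_\delta)\le C_0-2\int\varphi\,(F-\operatorname{sign}\tau). \tag{3}
$$

Suppose $f_{\delta_n}\notin\mathcal O_m$ for some sequence $\delta_n\to0$. Then there are $h_n\in\mathcal N_m(S)$ with

$$
Q_{\delta_n}(h_n)\le Q_{\delta_n}(g_{\delta_n})+1/n. \tag{4}
$$

By (3), (4) and the Cauchy–Schwarz inequality,

$$
\|h_n-g_0\|^2\le C\delta_n+C\sqrt{\delta_n}\,\|h_n-g_0\|.
$$

So $h_n\to g_0$, and Lemma 2 applies. Along a subsequence, uniformly on $\operatorname{supp}\varphi$,

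$$
(h_n-g_0)(\delta_n\tau,z)=\tanh\big(\rho_n(\delta_n\tau-a_n(z))\big)-\operatorname{sign}\tau+o(1).
$$

Let $\zeta$ have distribution function $(1+\tanh)/2$, so that $\tanh x=E\operatorname{sign}(x-\zeta)$. The first term on the right is then the mean of $\sigma_a(\tau,z)$ for the random affine function $a=(a_n+\zeta/\rho_n)/\delta_n$. Discarding the nonnegative term $\|h_n-g_0\|^2/\delta_n$, we obtain

$$
\liminf_n Q_{\delta_n}(h_n)\ge-2\sup_a\int\varphi\,(\sigma_a-\operatorname{sign}\tau).
$$

Together with (3) and (4), this gives $2\Gamma\le C_0$, a contradiction. ∎

*Proof of Theorem 2.* The map $f\mapsto R_m(f,J)^{1/2}$ is the distance to a set, so it is continuous. Hence $\mathcal O_m$ is open, and it is nonempty by Lemma 4. Polynomials are dense in $L^2(X_S)$, so $\mathcal O_m$ contains one. Adding a suitable small multiple of $\sum_{i\in S}x_i$ makes it depend on every variable in $S$. This proves part 1.

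Linear combinations of half-space indicators are dense in $L^2(X_S)$ by the Cramér–Wold theorem. Given such a combination and $m_0$, merge the terms with the same hyperplane, absorb the terms that are constant on $\Omega$, and discard zero terms. Then add steps with arbitrarily small nonzero coefficients until $H_1$ occurs and there are at least $m_0$ hyperplanes. The result has the form (2) with $m\ge m_0$.

By Lemma 4, the open set $\bigcup_{m\ge m_0}\mathcal O_m$ is therefore dense. Part 2 follows from Baire's theorem. ∎

### C. Proof of Theorem 3

**Lemma 5:** Suppose $V$ is bounded and is randomly affine in $U$ on every line of an open box. Then $E(V^k\mid U=u)$ is a polynomial of total degree at most $k$.

*Proof.* On a line, the representing function is bounded at two distinct points, so it has bounded coefficients. The conditional moment is therefore a polynomial of degree at most $k$ on every line. Lagrange interpolation in one coordinate at a time shows that it is a polynomial on the box. If its total degree exceeded $k$, so would its degree on a line in a direction where its top homogeneous part is nonzero. ∎

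In the next lemma, $X,Y,Z$ denote real random variables.

**Lemma 6:** Let $(X,Y,Z)$ satisfy Assumption A, with $X$ and $Z$ conditionally independent given $Y$. Suppose that $X$ is randomly affine in $Y$, and that $Y$ is randomly affine in $(X,Z)$ on every line. Then $Y$ is independent of $X$, or $Y$ is independent of $Z$.

*Proof.* Rescale the box to $(0,1)^3$. Let $P_{x,z}$ be the law of $Y$ given $(X,Z)=(x,z)$. Let $\mathcal A$ be the compact set of affine maps $[0,1]\to[0,1]$. Let $\mathcal A^\circ$ be $\mathcal A$ without the constants $0$ and $1$. Its elements map $(0,1)$ into $(0,1)$. Let $\xi$ be a random element of $\mathcal A^\circ$ with $\xi(y)\sim\operatorname{Law}(X\mid Y=y)$ for all $y\in(0,1)$.

For each $a\in\mathcal A^\circ$, the hypothesis on the line $z\mapsto(a(z),z)$ gives a law $\pi_a$ on $\mathcal A$ such that

$$
b\sim\pi_a\quad\Longrightarrow\quad b(z)\sim P_{a(z),z}\ \text{ for all }z\in(0,1). \tag{5}
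$$

The admissible laws form a nonempty compact set, and this set-valued map of $a$ has a closed graph. By the Kuratowski–Ryll-Nardzewski selection theorem, we may take $a\mapsto\pi_a$ measurable. Each $\pi_a$ is carried by $\mathcal A^\circ$.

*Step 1: $Y$ is randomly affine in $Z$.* Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Start from $b_0\equiv1/2$, and draw $b_{n+1}$ from $\pi_{\xi_n\circ b_n}$.

Fix $z$. By (5) and conditional independence, $b_n(z)$ is the $Y$-component of the Gibbs sampler for $\operatorname{Law}(X,Y\mid Z=z)$. It is a Markov chain with an everywhere positive transition density and invariant law $\operatorname{Law}(Y\mid Z=z)$. Such a chain converges to its invariant law from every starting point (Tierney, 1994, Theorem 1 and Corollary 1).

Since $\mathcal A$ is compact, a subsequence of $b_n$ converges in law to some $b$. It satisfies $b(z)\sim\operatorname{Law}(Y\mid Z=z)$ for every $z\in(0,1)$.

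*Step 2: comparison of slopes.* Take $b$ independent of $\xi$. Let $A$ and $B$ be the slopes of $\xi$ and $b$, and put $T=AB$. Since $|A|\le1$,

$$
|T|\le|B|\le1. \tag{6}
$$

For $t\in[-1,1]$, let $a_t(z)=\tfrac12+t(z-\tfrac12)$, and let $L_t$ be the slope of a draw from $\pi_{a_t}$. By Lemma 5, $M_k(x,z)=E(Y^k\mid X=x,Z=z)$ is a polynomial of degree at most $k$. Let $\bar M_k$ be its homogeneous part of degree $k$. Taking $k$-th moments in (5) and comparing coefficients of $z^k$ gives $EL_t^k=\bar M_k(t,1)$.

Given $Z=z$, the pair $(X,Y)$ has the law of $(\xi(b(z)),b(z))$. Computing $E(X^nY^k\mid Z=z)$ directly, and again after conditioning on $X$, we get

$$
E\big[\xi(b(z))^n\,b(z)^k\big]=E\big[\xi(b(z))^n\,M_k(\xi(b(z)),z)\big].
$$

Both sides are polynomials in $z$. Their coefficients of $z^{n+k}$ give

$$
E[T^nB^k]=E[T^n\bar M_k(T,1)]\qquad\text{for all }n,k\ge0 .
$$

Bounded random vectors are determined by their moments. Hence the conditional law of $B$ given $T=t$ is the law of $L_t$, for almost every value $t$ of $T$.

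*Step 3: small slopes always occur.* A nonnegative affine function on $[0,1]$ that is smaller than $\epsilon/2$ at $1/2$ has slope smaller than $\epsilon$ in absolute value. Since $a_t(1/2)=1/2$, it follows from (5) that for every $t$,

$$
P(|L_t|<\epsilon)\ge P_{1/2,1/2}\big((0,\epsilon/2)\big)=:c_\epsilon>0 .
$$

By (6) and Step 2,

$$
0=P(|T|\ge\epsilon,\ |B|<\epsilon)\ge c_\epsilon P(|T|\ge\epsilon).
$$

This holds for every $\epsilon>0$, so $AB=0$ almost surely. As $A$ and $B$ are independent, one of them vanishes almost surely. If $A$ does, $X$ is independent of $Y$. If $B$ does, $Y$ is independent of $Z$. ∎

*Proof of Theorem 3.* Suppose $j$ is adjacent to two distinct vertices $i$ and $k$ that are not adjacent to each other. Let $W$ be the vector of the remaining variables, which may be empty.

The law of $X_i$ given $X_{-i}$ does not depend on $x_k$, and it does depend on $x_j$. By Lemma 5, one of its moments is a polynomial in $(x_j,w)$ whose derivative in $x_j$ is not identically zero. So for almost every $w$, the variables $X_i$ and $X_j$ are dependent given $W=w$. The same holds for $X_k$ and $X_j$.

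Fix a value $w$ with both properties. The law of $(X_i,X_j,X_k)$ given $W=w$ satisfies the hypotheses of Lemma 6 and violates its conclusion.

Hence no such triple exists, and every connected component of the graph is complete. By the Hammersley–Clifford theorem, a positive continuous density factorizes over the cliques of its graph (Lauritzen, 1996, Theorem 3.9). The components are therefore mutually independent. ∎

### D. Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Theorem 1 shows that (c) implies (b), and (b) clearly implies (a).

Assume (a). Then $R_m(f,S\cup\{j\})=R_m(f,S)$ for all $f\in L^2(X_S)$, because the left side lies between $R_m(f,[p])$ and $R_m(f,S)$. By Theorem 2, whenever $|S|\ge2$ and $j\notin S$, the variable $X_j$ is randomly affine in $X_S$ on every hyperplane. Every line lies in a hyperplane, so Theorem 3 splits $X$ into independent blocks with complete graphs. There are at least two blocks, since the graph is not complete.

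Fix any $S$ and $j\notin S$, and let $S'$ be the part of $S$ in the block of $j$. The law of $X_j$ given $X_S$ equals its law given $X_{S'}$. If $S'$ is empty, a random constant represents this law.

Otherwise, choose $r$ in another block. Then $X_j$ is randomly affine in $X_{S'\cup\{r\}}$ on a hyperplane $\{x_r=c\}$. The conditional law does not depend on $x_r$, so $X_j$ is randomly affine in $X_{S'}$. This proves (c). ∎

*Proof of Corollary 5.* The hypothesis forces $|J|\ge3$. By Theorem 3 applied to $X_J$, some $X_j$ is not randomly affine in $X_{J\setminus\{j\}}$ on some line. The same is then true on any hyperplane containing that line, and Theorem 2 applies. ∎

### E. Proof of Corollary 6

Write $\mathcal R(\eta)=\|f^*-f_\eta\|^2$. Choose $\eta_1$ with $\mathcal R(\eta_1)\le R_m(f^*,S)-3\gamma/4$, and take $K$ large enough that $\eta_1\in\Theta$. Every network supported on $S$ has $\mathcal R\ge R_m(f^*,S)>\mathcal R(\eta_1)$. This proves part 1.

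The functions $\tanh\ell$, with $\ell$ affine, form a VC-subgraph class, and the output weights are bounded on $\Theta$. The squared losses indexed by $\Theta$ therefore have polynomial uniform covering numbers and a square-integrable envelope. For such a class, empirical and population means differ uniformly by $O_p(n^{-1/2})$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). The same holds on the validation set with $\tilde n$ in place of $n$. Hence, for every fixed $\eta=(w,\theta)\in\Theta$ and every group $G$,

$$
\mathcal R(\hat\eta)+\lambda_1\operatorname{pen}(\hat w)\le\mathcal R(\eta)+\lambda_1\operatorname{pen}(w)+O_p(n^{-1/2}), \tag{7}
$$

$$
\Delta_{\tilde n}\mathcal L(\hat\eta^{-G},\hat\eta)=\mathcal R(\hat\eta^{-G})-\mathcal R(\hat\eta)+o_p(1). \tag{8}
$$

Taking $\eta=\eta_1$ in (7) gives $\mathcal R(\hat\eta)\le R_m(f^*,S)-3\gamma/4+o_p(1)$. Since $\mathcal R(\hat\eta^{-S^c})\ge R_m(f^*,S)$, part 2 follows from (8).

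For part 3, note that $\mathcal R$ is continuous and that the sublevel sets of the penalty in $\Theta$ are compact. The set $E^*$ of elements of $Eq_0$ with the smallest penalty is thus nonempty and compact.

Apply (7) with $\eta\in E^*$, and use $\mathcal R(\hat\eta)\ge\mathcal R(\eta)$ and $\sqrt n\lambda_1\to\infty$. This gives $\mathcal R(\hat\eta)=\mathcal R(\eta)+o_p(1)$ and $\operatorname{pen}(\hat w)\le\operatorname{pen}(w)+o_p(1)$. By compactness, $\operatorname{dist}(\hat\eta,E^*)\to0$ in probability.

By part 1, each $\eta\in E^*$ has a nonzero row of $w$ indexed by some $j\notin S$. The parameter $\eta^{-j}\in\Theta$ has a strictly smaller penalty, so it is not in $Eq_0$. The continuous function

$$
\eta\mapsto\max_{j\notin S}\{\mathcal R(\eta^{-j})-\mathcal R(\eta)\}
$$

is therefore positive on $E^*$. It exceeds some constant $2c>0$ on a neighborhood of $E^*$, and (8) proves part 3. ∎
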